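# Screening and Selection by Residual Sums of Squares in High-Dimensional Linear Regression: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imori, Katayama and Wakaki rank the explanatory variables of a normal linear model by residual sums of squares and choose among the resulting nested models by sequential $F$ statistics. Their main theorem asserts that this choice is consistent whenever the threshold grows faster than $\log p$ and more slowly than the smallest noncentrality parameter. We show that the theorem is false as stated: there is a simple design that meets all of its hypotheses, yet the probability of a correct selection tends to 0. We then give a short proof of a corrected theorem, whose one additional condition is of the best possible order. The same argument proves their screening theorem at full strength. It also proves selection consistency under exactly their hypotheses once the numerator of the $F$ statistic is changed. It needs only the triangle inequality, the normal tail bound and Chebyshev's inequality.

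*AMS 2010 subject classifications*: Primary 62J05; Secondary 62F07.

*Key words*: Counterexample; data-dependent ordering; high-dimensional linear regression; selection consistency.

## 1 Introduction

When the number $p$ of explanatory variables is comparable to the sample size $n$, a search over all $2^p$ submodels is impractical. One remedy is to order the variables and examine only the $p$ nested models that result. Zheng & Loh (1995, 1997) order them by their $t$ statistics in the full model and apply a penalized criterion. Another remedy, the kick-one-out method, decides on each variable by deleting it from the full model. It goes back to Zhao et al. (1986) and Nishii et al. (1988), and its high-dimensional consistency is studied by Oda & Yanagihara (2020) and Bai et al. (2023). Bunea et al. (2006) give a related method based on multiple testing.

Imori, Katayama & Wakaki (hereafter IKW) combine the $t$ ordering with sequential $F$ tests. Their theorem 1 says that the nested family contains the target model with probability tending to 1. Their main result, theorem 2, says that the tests then select that model. Its proof treats the decrease in the residual sum of squares at each irrelevant variable as a $\chi^2_1$ variable. This would be valid for a fixed ordering, but the ordering is computed from the same response.

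Dependence of this kind is a known difficulty. Rohart (2012) calibrates sequential tests to allow for a data-dependent order. Berk et al. (2013, Section 6) show that the largest $t$ statistic over all submodels can be of order $\sqrt p$, using orthonormal columns together with one column equally correlated with them. Our first counterexample borrows this type of design. What we add is that the particular ordering of IKW, which does not search over submodels, reaches such a submodel by itself. We know of no earlier correction of their theorem.

Since the main theorem is false, it has no proof at full strength. In this paper, we determine exactly for which dimensions and rates it is valid for all designs, and we prove it there. IKW use a series of exponential inequalities for central and noncentral chi-square variables. We take square roots instead, so that one standard union bound over at most $2p$ normal variables serves for both screening and selection.

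Section 2 describes the model and the procedures. Section 3 states the consistency results, and Section 4 states the counterexamples. Section 5 contains concluding remarks. The proofs are in the Appendix.

## 2 Model Framework and Methods

### 2.1 High-dimensional linear regression model

Let $\boldsymbol y=\boldsymbol\mu_*+\sigma_*\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon\sim N(\boldsymbol 0_n,\boldsymbol I_n)$ and $\sigma_*>0$ is a constant. Let $\boldsymbol X=(\boldsymbol w_1,\dots,\boldsymbol w_p)$ be a nonrandom $n\times p$ matrix of rank $p$. The mean $\boldsymbol\mu_*$ need not lie in its column space.

A model is a subset $j$ of $j_F=\{1,\dots,p\}$, and its size is $p_j$. Write $\boldsymbol P_j$ for the orthogonal projection onto the span of $\{\boldsymbol w_\ell:\ell\in j\}$, and put

$$RSS(j)=\|(\boldsymbol I_n-\boldsymbol P_j)\boldsymbol y\|^2,\qquad Risk(j)=\mathrm E\|\boldsymbol\mu_*-\boldsymbol P_j\boldsymbol y\|^2=\|(\boldsymbol I_n-\boldsymbol P_j)\boldsymbol\mu_*\|^2+p_j\sigma_*^2 .$$

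There are two target models. One is the minimizer $j_*$ of the risk. The other is the support $j_0$ of $\boldsymbol\beta=(\boldsymbol X'\boldsymbol X)^{-1}\boldsymbol X'\boldsymbol\mu_*$, whose size is $p_0$. As the definitions below require, we take $p_0\ge1$ and $p\ge2$. Set $N=n-p$, $q=p-p_0$ and

$$\delta_j^2=\boldsymbol\mu_*'(\boldsymbol P_{j_F}-\boldsymbol P_j)\boldsymbol\mu_*,\qquad \delta_{\min}^2=\min_{j\not\supseteq j_0}\delta_j^2,\qquad \delta_F^2=\|(\boldsymbol I_n-\boldsymbol P_{j_F})\boldsymbol\mu_*\|^2 .$$

For a positive sequence $\alpha_n$, the conditions of IKW are as follows.

- **(C1)** $p/n\to c\in[0,1)$ and $p_0/n\to c_0\in[0,c]$.
- **(C2)** $\delta_{\min}^2/\alpha_n\to\infty$.
- **(C3)** $\delta_F^2/n$ has a finite limit.
- **(C4)** $\liminf_{n\to\infty}\alpha_n\lambda_{\min}(\boldsymbol X'\boldsymbol X)/\lambda_{\max}(\boldsymbol X'\boldsymbol X)>0$.

### 2.2 Screening and selection methods

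Order the variables as $\ell_1,\dots,\ell_p$ so that $RSS(j_F\setminus\{\ell_k\})$ decreases in $k$; ties have probability zero. Screening retains the family $\hat{\mathcal J}_n=\{\hat j_1,\dots,\hat j_p\}$, where $\hat j_k=\{\ell_1,\dots,\ell_k\}$.

With $s^2=RSS(j_F)/N$, the nested model criterion of IKW is

$$\mathrm{NC}(\gamma_n)=\hat j_m,\qquad m=1+\max_{1\le k\le p-1}kI(F_k>\gamma_n),\qquad F_k=\frac{RSS(\hat j_k)-RSS(\hat j_{k+1})}{s^2}.$$

We write $\mathrm{NC}^\circ(\gamma_n)$ for the same rule with $F_k$ replaced by

$$F_k^\circ=\frac{RSS(j_F\setminus\{\ell_{k+1}\})-RSS(j_F)}{s^2}.$$

This is a version of the kick-one-out method, and we do not claim it as a new procedure.

## 3 Properties of the Methods

The screening theorem of IKW holds as they state it.

**Theorem 1.** Assume (C1) and (C2) with $\alpha_n\ge\log p$. Then $Pr(j_0\in\hat{\mathcal J}_n)\to1$. In fact, for every $n$,

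$$Pr(j_0\notin\hat{\mathcal J}_n)\le4p\exp\{-\delta_{\min}^2/(8\sigma_*^2)\}.$$

The proof is in Appendix A.1. For selection, we collect the hypotheses of their theorem 2 under one label:

- **(H)** (C1)–(C3) hold with $\alpha_n\ge\log p$, and $\gamma_n>0$ satisfies $\alpha_n/\gamma_n\to0$ and $\gamma_n/\delta_{\min}^2\to0$.

Their claim is that (H) implies $Pr\{\mathrm{NC}(\gamma_n)=j_0\}\to1$. The condition that we add is

- **(C5)** $\limsup_{n\to\infty}(p-p_0)/\gamma_n<1$.

**Theorem 2.** Assume (H). Then:

1. $Pr\{\mathrm{NC}(\gamma_n)\supseteq j_0\}\to1$.
2. If (C5) also holds, $Pr\{\mathrm{NC}(\gamma_n)=j_0\}\to1$.
3. Without any further condition, $Pr\{\mathrm{NC}^\circ(\gamma_n)=j_0\}\to1$.

The proof is in Appendix A.2. A remark there shows that (C5) can be dropped when the estimates of the zero coefficients are weakly correlated.

The next result is theorem 3 of IKW, which is unaffected by the error. For completeness, Appendix A.3 gives a condensed form of their argument.

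**Theorem 3.** Assume (C2) and (C4). Then $j_*=j_0$ for all large $n$.

**Corollary 1.** Under (H) and (C4), all three parts of Theorem 2 hold with $j_*$ in place of $j_0$.

## 4 Counterexamples

Let $\boldsymbol e_1,\dots,\boldsymbol e_n$ be the standard basis of $\mathbb R^n$. For any $b_n>0$, take $\sigma_*=1$ and

$$\boldsymbol w_\ell=\boldsymbol e_\ell\quad(\ell<p),\qquad \boldsymbol w_p=\boldsymbol e_{p_0+1}+\dots+\boldsymbol e_p,\qquad \boldsymbol\mu_*=b_n(\boldsymbol e_1+\dots+\boldsymbol e_{p_0}).\tag{1}$$

The irrelevant columns are the dummy variables and the intercept of a one-way layout with a reference category. Each of the first $p_0$ columns is orthogonal to all other columns. Hence $j_0=\{1,\dots,p_0\}$, $\delta_{\min}=b_n$ and $\delta_F=0$.

**Theorem 4.** Suppose that (C1) holds and $p-p_0\to\infty$. In the model (1), for any $b_n>0$ and any positive $\gamma_n=o(p-p_0)$,

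$$Pr\{\mathrm{NC}(\gamma_n)=j_0\}\to0 .$$

The proof is in Appendix A.4. In particular, the choice

$$p=\lfloor n/2\rfloor,\qquad p_0=1,\qquad b_n^2=n,\qquad\alpha_n=\log n,\qquad\gamma_n=\sqrt n$$

satisfies (H) and refutes theorem 2 of IKW. Since $b_n$ is arbitrary, no stronger assumption on the signal can rescue it. Theorem 4 also shows that the order of $\gamma_n$ in (C5) cannot be lowered, and it yields the exact range of validity of the original claim.

**Corollary 2.** Fix sequences $p$ and $p_0$ satisfying (C1), and a sequence $\alpha_n\ge\log p$. Then $Pr\{\mathrm{NC}(\gamma_n)=j_0\}\to1$ for all designs, means and thresholds satisfying (H) if and only if $p-p_0=O(\alpha_n)$.

Corollary 1 of IKW claims consistency under (H) and (C4). Because (C4) restricts collinearity, one might hope that this claim survives. A second design, treated in Appendix A.5, shows that it does not.

**Theorem 5.** There are designs, means and sequences $\alpha_n,\gamma_n$ satisfying (H) and (C4) for which $Pr\{\mathrm{NC}(\gamma_n)=j_*\}\to0$.

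## 5 Conclusions

Under the hypotheses of IKW, screening places the relevant variables first, and the nested model criterion retains all of them with probability tending to 1. The criterion may nevertheless overfit. The order of the irrelevant variables carries information about the noise, and this can make a single $F_k$ of order $p-p_0$.

There are two repairs. One may raise the threshold to that order, which is unavoidable if all designs are allowed. Alternatively, one may test with the statistics already used for ranking, in which case the original hypotheses suffice. Our counterexamples use particular designs. They do not contradict the simulations of IKW, and we have not determined whether (C5) can be dropped for the Gaussian designs used there.

## Appendix

By rescaling, we take $\sigma_*=1$. For $\ell\in j$, let $\boldsymbol v_{j,\ell}$ be a unit vector in the span of the columns in $j$ that is orthogonal to the columns in $j\setminus\{\ell\}$. Then $\boldsymbol P_j-\boldsymbol P_{j\setminus\{\ell\}}=\boldsymbol v_{j,\ell}\boldsymbol v_{j,\ell}'$, so

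$$D(j,\ell):=RSS(j\setminus\{\ell\})-RSS(j)=(\boldsymbol v_{j,\ell}'\boldsymbol y)^2 .$$

The variables are ranked by $D(j_F,\ell)$, and $F_k=D(\hat j_{k+1},\ell_{k+1})/s^2$.

Let $M$ be the maximum of $|\boldsymbol v_{j,\ell}'\boldsymbol\varepsilon|$ over $j\in\{j_0,j_F\}$ and $\ell\in j$. This involves at most $2p$ nonrandom unit vectors. The normal tail bound therefore gives

$$Pr(M\ge t)\le4p\,e^{-t^2/2}\qquad(t>0).\tag{A.1}$$

If $j\supseteq j_0$, then $\boldsymbol P_j\boldsymbol\mu_*=\boldsymbol X\boldsymbol\beta=\boldsymbol P_{j_F}\boldsymbol\mu_*$, and so $(\boldsymbol v_{j,\ell}'\boldsymbol\mu_*)^2=\delta_{j\setminus\{\ell\}}^2$. This is at least $\delta_{\min}^2$ when $\ell\in j_0$, and it is zero otherwise. By the triangle inequality, for $j\in\{j_0,j_F\}$ and $\ell\in j$,

$$\sqrt{D(j,\ell)}\ge\delta_{\min}-M\quad(\ell\in j_0),\qquad\sqrt{D(j,\ell)}\le M\quad(\ell\notin j_0).\tag{A.2}$$

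### A.1 Proof of Theorem 1

If $M<\delta_{\min}/2$, then (A.2) with $j=j_F$ ranks every element of $j_0$ ahead of all other variables, so $\hat j_{p_0}=j_0$. Now (A.1) gives the stated bound, which tends to 0 because $\delta_{\min}^2/\log p\to\infty$. □

### A.2 Proof of Theorem 2

The variable $Ns^2$ is distributed as $(z_1+\delta_F)^2+z_2^2+\dots+z_N^2$, with independent standard normal $z_i$. By (C1) and (C3), $N\to\infty$ and $\delta_F^2/N$ is bounded. Hence $s^2=1+\delta_F^2/N+o_p(1)$. By (A.1), $M^2=O_p(\log p)=o_p(\gamma_n)$. Since also $\gamma_n=o(\delta_{\min}^2)$, the event

$$M^2<\gamma_ns^2<\delta_{\min}^2/4\tag{A.3}$$

has probability tending to 1. We work on this event. There $\hat j_{p_0}=j_0$ by Appendix A.1, and (A.2) shows that, for $j\in\{j_0,j_F\}$ and $\ell\in j$,

$$D(j,\ell)/s^2>\gamma_n\iff\ell\in j_0 .$$

Taking $j=j_F$ shows that $F_k^\circ>\gamma_n$ exactly when $k<p_0$, which is part 3. Taking $j=j_0$ and $\ell=\ell_{p_0}$ gives $F_{p_0-1}>\gamma_n$ if $p_0\ge2$. Thus $m\ge p_0$, as is trivially true if $p_0=1$, and this is part 1.

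For part 2, we use the bound underlying the method of Scheffé (1953). Whatever the order of the remaining variables,

$$s^2F_k\le RSS(j_0)-RSS(j_F)=:W\qquad\text{for all }k\ge p_0 .$$

The models $j_0$ and $j_F$ are nonrandom, so $W\sim\chi_q^2$, with mean $q$ and variance $2q$. As $\gamma_n\to\infty$, Chebyshev's inequality and (C5) give $W/\gamma_n=q/\gamma_n+o_p(1)$. By (C5) again, this is less than $s^2$ with probability tending to 1, and then $m\le p_0$. □

**Remark.** Write $\boldsymbol v_i=\boldsymbol v_{j_F,i}$. Up to sign, $\boldsymbol v_i'\boldsymbol v_k$ is the correlation between the least squares estimates of $\beta_i$ and $\beta_k$. Part 2 holds without (C5) if, for a constant $\rho<1$,

$$\sum_{i\notin j_0,\ i\ne k}|\boldsymbol v_i'\boldsymbol v_k|\le\rho\qquad\text{for all }k\notin j_0 .$$

To see this, let $j\supseteq j_0$, $\ell\in j\setminus j_0$ and $S=\{\ell\}\cup(j_F\setminus j)$. The $\boldsymbol v_i$ are proportional to the basis dual to the $\boldsymbol w_i$, so $\boldsymbol v_{j,\ell}=\sum_{k\in S}\theta_k\boldsymbol v_k$ for some $\theta_k$. For $i\in S$, taking the inner product with $\boldsymbol v_i$ gives

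$$|\theta_i|\le I(i=\ell)+\sum_{k\in S\setminus\{i\}}|\boldsymbol v_i'\boldsymbol v_k||\theta_k| .$$

Summing over $i$ yields $\sum_i|\theta_i|\le(1-\rho)^{-1}$. Hence $D(j,\ell)\le M^2/(1-\rho)^2=o_p(\gamma_n)$, simultaneously for all such $j$ and $\ell$. This bound replaces $W$ in the proof.

### A.3 Proof of Theorem 3

We have $Risk(j)-Risk(j_0)=\delta_j^2+p_j-p_0$, which is positive if $j\supsetneq j_0$. Suppose instead that $r=\#(j_0\setminus j)\ge1$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\boldsymbol X'\boldsymbol X$.

The quantity $\delta_j^2$ is the minimum of $\|\boldsymbol X(\boldsymbol\beta-\boldsymbol b)\|^2$ over $\boldsymbol b$ supported on $j$. Therefore $\delta_j^2\ge\lambda_{\min}\sum_{\ell\in j_0\setminus j}\beta_\ell^2$. For the same reason, $\delta_{\min}^2\le\delta_{j_F\setminus\{\ell\}}^2\le\lambda_{\max}\beta_\ell^2$ for $\ell\in j_0$. By (C2) and (C4), $\delta_{\min}^2\lambda_{\min}/\lambda_{\max}>1$ for large $n$, and then

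$$\delta_j^2\ge r\,\delta_{\min}^2\lambda_{\min}/\lambda_{\max}>r\ge p_0-p_j .\qquad\square$$

### A.4 Proofs of Theorem 4 and Corollary 2

In the design (1), we may take $\boldsymbol v_{j_F,p}=\boldsymbol e_p$ and $\boldsymbol v_{j_F,\ell}=(\boldsymbol e_\ell-\boldsymbol e_p)/\sqrt2$ for $p_0<\ell<p$. Thus $D(j_F,p)=\varepsilon_p^2$ and $D(j_F,\ell)=(\varepsilon_\ell-\varepsilon_p)^2/2$. Almost surely, the variable $p$ and the irrelevant variables ranked after it form the set

$$S=\{\ell:\ p_0<\ell\le p,\ \ |\varepsilon_\ell-\varepsilon_p|<\sqrt2\,|\varepsilon_p|\}.$$

Suppose that $\mathrm{NC}(\gamma_n)=j_0$. Then $\ell_{k+1}=p$ for some $k\ge p_0$, and $F_k\le\gamma_n$. The residual of $\boldsymbol w_p$ on the columns that precede it is $\sum_{\ell\in S}\boldsymbol e_\ell$. Hence

$$\gamma_ns^2\ \ge\ s^2F_k=\frac1{\#S}\Big(\sum_{\ell\in S}\varepsilon_\ell\Big)^2\ \ge\ qU_n^2,\qquad U_n:=\frac1q\sum_{\ell\in S}\varepsilon_\ell .\tag{A.4}$$

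It remains to find the unconditional limit law of $U_n$. Let $\phi$ be the standard normal density. Given $\varepsilon_p=t$, the variables $\varepsilon_\ell I(\ell\in S)$, $p_0<\ell<p$, are independent and identically distributed. Their variance is at most 1, and their mean is

$$\psi(t)=\int_{|x-t|<\sqrt2|t|}x\phi(x)\,dx=\operatorname{sign}(t)\big\{\phi\big((\sqrt2-1)t\big)-\phi\big((\sqrt2+1)t\big)\big\},$$

which is nonzero for every $t\ne0$. By Chebyshev's inequality, $U_n=\psi(\varepsilon_p)+o_p(1)$. So $U_n^2$ converges in distribution to an almost surely positive variable. On the other hand, $\gamma_ns^2/q\to0$ in probability, because $\mathrm E[s^2]=1$. By (A.4),

$$Pr\{\mathrm{NC}(\gamma_n)=j_0\}\le Pr(U_n^2\le\gamma_ns^2/q)\to0 .$$

This proves Theorem 4, and the argument applies equally along a subsequence.

We turn to Corollary 2. If $q=O(\alpha_n)$, then (H) implies (C5), and Theorem 2 applies. Otherwise $q/\alpha_n\to\infty$ along a subsequence. On it, take the design (1) and $\gamma_n=\sqrt{q\alpha_n}$. Off it, take $\boldsymbol w_\ell=\boldsymbol e_\ell$ for all $\ell$ and $\gamma_n=n\alpha_n$. With $\boldsymbol\mu_*$ as in (1) and $b_n^2=n\gamma_n$, condition (H) holds, but the selection probability tends to 0 along the subsequence. □

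### A.5 Proof of Theorem 5

*The design.* Put $d=\lfloor\sqrt n\rfloor$, $K=\lfloor\sqrt n/5\rfloor$ and $p=1+K(2d+2)$, so that $p/n\to2/5$. Take $\boldsymbol w_1=\boldsymbol e_1$ and $\boldsymbol\mu_*=\sqrt n\,\boldsymbol e_1$. The other columns form $K$ identical blocks, supported on disjoint subsets of $\{2,\dots,p\}$. Thus $j_0=\{1\}$, $\delta_{\min}^2=n$ and $\delta_F=0$.

A block occupies $2d+2$ coordinates $\{i_1,i_2\}\cup A\cup B$, where $\#A=\#B=d$. Let $\boldsymbol1_A$ and $\boldsymbol1_B$ be indicator vectors, and let $a>0$. The columns of the block are the $\boldsymbol e_i$, $i\in A\cup B$, and the unit vectors along

$$\boldsymbol h_1=\boldsymbol e_{i_1}+a\boldsymbol1_A+2a\boldsymbol1_B,\qquad\boldsymbol h_2=\boldsymbol e_{i_2}+2a\boldsymbol1_A-a\boldsymbol1_B .$$

The restrictions of $\boldsymbol h_1$ and $\boldsymbol h_2$ to $A\cup B$ are orthogonal, each with squared length $5a^2d$. So the eigenvalues of $\boldsymbol X'\boldsymbol X$ are $1$ and $1\pm r$, where $r^2=5a^2d/(1+5a^2d)$, and

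$$\lambda_{\max}/\lambda_{\min}=(1+r)^2/(1-r^2)\le4(1+5a^2d).\tag{A.5}$$

*One block.* Let $\Delta$ be the decrease in $RSS$ when $\boldsymbol h_2$ enters. It depends only on the noise in its own block. Computing $\boldsymbol v_{j_F,\ell}$ as in Appendix A.4, we find that $\boldsymbol h_1$, $\boldsymbol h_2$ and the $\boldsymbol e_i$ are ranked by the absolute values of

$$\varepsilon_{i_1},\qquad\varepsilon_{i_2},\qquad\frac{\varepsilon_i-a\varepsilon_{i_1}-2a\varepsilon_{i_2}}{\sqrt{1+5a^2}}\ \ (i\in A),\qquad\frac{\varepsilon_i-2a\varepsilon_{i_1}+a\varepsilon_{i_2}}{\sqrt{1+5a^2}}\ \ (i\in B).$$

Fix $a$, and condition on $\varepsilon_{i_1}=u/a$ and $\varepsilon_{i_2}=t$, where $u/a>t>0$. Then $\boldsymbol h_1$ precedes $\boldsymbol h_2$. Let $I_A$ and $I_B$ be the intervals of radius $t\sqrt{1+5a^2}$ centered at $u+2at$ and $2u-at$, respectively. For $i\in A$, the column $\boldsymbol e_i$ follows $\boldsymbol h_2$ exactly when $\varepsilon_i\in I_A$, and likewise for $B$. For $z\sim N(0,1)$, put $\pi_A=Pr(z\in I_A)$ and $\nu_A=\mathrm E[z\mid z\in I_A]$, and define $\pi_B$ and $\nu_B$ in the same way.

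Obtain $\tilde{\boldsymbol h}_k$ from $\boldsymbol h_k$ by setting to zero each coordinate $i\in A\cup B$ for which $\boldsymbol e_i$ precedes $\boldsymbol h_2$. Then $\Delta$ is the squared length of the projection of $\boldsymbol\varepsilon$ onto $\operatorname{span}(\tilde{\boldsymbol h}_1,\tilde{\boldsymbol h}_2)$, minus that of its projection onto $\tilde{\boldsymbol h}_1$. By the law of large numbers, $\tilde{\boldsymbol h}_k'\tilde{\boldsymbol h}_l/d\to a^2\boldsymbol g_k'\boldsymbol g_l$ and $\tilde{\boldsymbol h}_k'\boldsymbol\varepsilon/d\to a\boldsymbol g_k'\boldsymbol\xi$ for $k,l\in\{1,2\}$, where

$$\boldsymbol g_1=(\sqrt{\pi_A},\,2\sqrt{\pi_B})',\qquad\boldsymbol g_2=(2\sqrt{\pi_A},\,-\sqrt{\pi_B})',\qquad\boldsymbol\xi=(\sqrt{\pi_A}\,\nu_A,\,\sqrt{\pi_B}\,\nu_B)'.$$

Since $\boldsymbol g_1$ and $\boldsymbol g_2$ span $\mathbb R^2$, we have, in conditional probability,

$$\frac\Delta d\to\|\boldsymbol\xi\|^2-\frac{(\boldsymbol g_1'\boldsymbol\xi)^2}{\|\boldsymbol g_1\|^2}=\frac{\pi_A\pi_B(2\nu_A-\nu_B)^2}{\pi_A+4\pi_B}=:G(a,u,t).$$

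The function $G$ is defined and continuous near $(0,4,1)$. At that point $I_A=(3,5)$ and $I_B=(7,9)$. The standard Mills ratio bound $Pr(z>x)\ge x\phi(x)/(1+x^2)$ gives $\nu_A\le\mathrm E[z\mid z>3]\le10/3$, whereas $\nu_B>7$. Hence $G(0,4,1)>0$. So there is $\eta\in(0,1/2)$ such that $G>2\eta$ whenever $a$, $|u-4|$ and $|t-1|$ are all at most $\eta$.

For fixed $a\in(0,\eta]$, these values of $(u,t)$ satisfy $u/a>t>0$, and they occur with a positive probability that does not depend on $n$. By Fatou's lemma, $\liminf_nPr(\Delta>\eta d)>0$.

*All blocks.* The $K$ copies of $\Delta$ are independent and $K\to\infty$. For each fixed $a\in(0,\eta]$, their maximum therefore satisfies

$$Pr(\max\Delta>\eta d)\to1.\tag{A.6}$$

For integers $k\ge1/\eta$, choose strictly increasing $n_k$ such that this probability, with $a=1/k$, exceeds $1-1/k$ for all $n\ge n_k$. Set $a_n=1/k$ for $n_k\le n<n_{k+1}$, and $a_n=\eta$ for smaller $n$. Then $a_n\to0$, and (A.6) holds with $a=a_n$. Finally, put

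$$\alpha_n=\log n+\max_{k\le n}a_k^2\sqrt k=o(\sqrt n),\qquad\gamma_n=(\alpha_n\sqrt n)^{1/2}=o(d).$$

Then (H) holds, and (C4) follows from (A.5).

If $\mathrm{NC}(\gamma_n)=j_0$, every copy of $\Delta$ is at most $\gamma_ns^2=o_p(d)$. By (A.6), the probability of this tends to 0. Since $j_*=j_0$ for large $n$ by Theorem 3, the result follows. □

## References

Bai, Z., Choi, K. P., Fujikoshi, Y. & Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

Berk, R., Brown, L., Buja, A., Zhang, K. & Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.*, **41**, 802–837.

Bunea, F., Wegkamp, M. H. & Auguste, A. (2006). Consistent variable selection in high dimensional regression via multiple testing. *J. Statist. Plann. Inference*, **136**, 4349–4364.

Imori, S., Katayama, S. & Wakaki, H. Screening and selection methods in high-dimensional linear regression model. Manuscript.

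Nishii, R., Bai, Z. D. & Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.*, **18**, 451–462.

Oda, R. & Yanagihara, H. (2020). A fast and consistent variable selection method for high-dimensional multivariate linear regression with a large number of explanatory variables. *Electron. J. Stat.*, **14**, 1386–1412.

Rohart, F. (2012). Multiple hypotheses testing for variable selection. arXiv:1106.3415.

Scheffé, H. (1953). A method for judging all contrasts in the analysis of variance. *Biometrika*, **40**, 87–104.

Zhao, L. C., Krishnaiah, P. R. & Bai, Z. D. (1986). On detection of the number of signals in presence of white noise. *J. Multivariate Anal.*, **20**, 1–25.

Zheng, X. & Loh, W.-Y. (1995). Consistent variable selection in linear models. *J. Amer. Statist. Assoc.*, **90**, 151–156.

Zheng, X. & Loh, W.-Y. (1997). A consistent variable selection criterion for linear models with high-dimensional covariates. *Statist. Sinica*, **7**, 311–325.
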